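# Minimal Relative Efficiency of Convoluted Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Wang and Zou (2024, JASA) made sparse rank regression fast by convolving its loss with a kernel. A main attraction of rank regression is that its efficiency relative to least squares never falls below 86.4%. We determine what becomes of this guarantee for convoluted rank regression (CRR). For the Epanechnikov kernel, the one used in their implementation, the minimal efficiency is exactly $243/500=48.6\%$ at every bandwidth. For every bounded unimodal kernel we find the limit of the minimal efficiency as the bandwidth shrinks relative to the error scale. The limit is 86.4% if and only if the kernel has a nonnegative Fourier transform. For such kernels, the tails decide the side from which the limit is approached. Kernels with finite variance fall short of 86.4%, whereas kernels with tail index below a critical value $\alpha_*=1.65\ldots$ exceed it. This yields a closed-form loss with the same curvature bound as the Epanechnikov loss and, at small bandwidths, a better efficiency guarantee than rank regression itself.

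**Keywords:** Convolution, Efficiency, Hodges–Lehmann bound, Positive definite kernel, Rank regression

# 1 Introduction

The case for Wilcoxon rank methods rests largely on a theorem of Hodges and Lehmann (1956). If the errors have density $f$ and variance $\sigma^2$, the asymptotic relative efficiency (ARE) with respect to least squares satisfies

$$12\sigma^2\Big(\int f^2\Big)^2\ \ge\ c_*:=\frac{108}{125}=0.864 .\tag{1.1}$$

The value of (1.1) is that it holds without any knowledge of $f$. Bounds for other rank scores were obtained by Chernoff and Savage (1958) and Hallin, Swan and Verdebout (2013), among others. Wang et al. (2020) carried the efficiency of rank regression to high dimensions.

The rank loss is nonsmooth and hard to minimize when there are many covariates. Following the work of Fernandes, Guerre and Horta (2021) on quantile regression, Zhou, Wang and Zou (2024) replaced it with

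$$\frac1{n(n-1)}\sum_{i\ne j}L_h\big(y_i-y_j-(\mathbf x_i-\mathbf x_j)^{\mathrm T}\beta\big),\qquad L_h(u)=\int|u-v|\,\frac1hK\Big(\frac vh\Big)\,\mathrm dv .\tag{1.2}$$

They proved a strong oracle property for the penalized estimator and implemented it with the Epanechnikov kernel. The method has since been extended to debiased inference (Cai et al., 2025) and to distributed data (Zhang, Zhu and Yang, 2026).

The efficiency results we know for CRR fix the error density first. For a given $f$, the ARE tends to the left side of (1.1) as $h\to0$ (Zhou, Wang and Zou, 2024; Cai et al., 2025, Corollary 3.1). Tasdan (2026) gives a statement of the same kind for smoothed Wilcoxon scores. A user, however, chooses $K$ and $h$ without knowing $f$. So we ask: what efficiency does CRR guarantee over all error densities, and which kernels preserve (1.1)?

The kernel turns out to matter a great deal. First, the small-bandwidth guarantee is $c_*e(K)^2$, where $e(K)\le1$ is a minimal energy that equals one exactly for positive definite kernels. Second, the Epanechnikov kernel obeys the sharp inequality $\mathrm{ARE}\ge243/500$ for all $h$ and $f$. The loss of efficiency is realized by the estimator even with bandwidth $2.5n^{-1/5}$. Third, for positive definite kernels we compute the next term of the minimal efficiency, and its sign changes at an explicit tail index.

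Some of our tools come from other fields. The constant $e(K)$ is a high-density ground state energy, and its link to the sign of the Fourier transform is known in statistical mechanics (Lewis, Pulé and de Smedt, 1984; Likos et al., 2001; Sütő, 2011). Bounding an energy through a positive definite minorant is the linear programming method; see Cohn and Kumar (2007). We also use randomly shifted bins, as in Rahimi and Recht (2007).

Section 2 defines the minimal efficiency and the energy of a kernel. Section 3 states the main theorems. Section 4 proposes a loss for use in computation, and Section 5 gives examples. All proofs are in the appendix.

# 2 Efficiency of Convoluted Rank Regression

## 2.1 Notation and definitions

For a function $k$ on $\mathbb R$, write $k_h(u)=h^{-1}k(u/h)$ and $\hat k(\xi)=\int e^{i\xi u}k(u)\,\mathrm du$. Let $\langle k,l\rangle=\int kl$ and $\|k\|^2=\langle k,k\rangle$. We use the three densities

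$$U(u)=I(|u|\le\tfrac12),\qquad \Lambda(u)=(U*U)(u)=(1-|u|)_+,\qquad w(u)=\tfrac34(1-u^2)_+ .$$

The last is the Epanechnikov kernel. The following condition is in force throughout.

**Assumption 1.** *$K$ is a bounded, even probability density that is nonincreasing on $[0,\infty)$.*

We call $K$ positive definite if $\hat K\ge0$. Let $V$ have density $K$, and put $G(t)=\mathrm P(|V|>t)$ and $\kappa_2=\mathbb EV^2$. Then

$$\phi(u):=L_h'(u)=\operatorname{sgn}(u)\{1-G(|u|/h)\},\qquad L_h''=2K_h .$$

If $\mathbb E|V|=\infty$, we define $L_h$ as a primitive of $\phi$.

## 2.2 Minimal efficiency and kernel energy

Consider the model $y_i=\mathbf x_i^{\mathrm T}\beta^*+\varepsilon_i$, where the errors are i.i.d. with density $f$ and finite variance $\sigma^2$. Put $\Delta=\varepsilon_1-\varepsilon_2$ and

$$\psi(x)=\mathbb E\phi(x-\varepsilon_1),\qquad D=\mathbb EK_h(\Delta),\qquad N=3\,\mathbb E\psi(\varepsilon_1)^2 .$$

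The efficiency of CRR relative to least squares is (Cai et al., 2025, Corollary 3.1)

$$\mathrm{ARE}(K,h,f)=\frac{\sigma^2\{\mathbb EL_h''(\Delta)\}^2}{\mathbb E\psi(\varepsilon_1)^2}=\frac{12\sigma^2D^2}{N}.\tag{2.1}$$

This ratio is unchanged when the errors and $h$ are rescaled together. We therefore measure the bandwidth in units of $\sigma$ and define the *minimal efficiency*

$$\mathcal E_K(h)=\inf\{\mathrm{ARE}(K,h,f):\ f\text{ has variance }1\}.$$

At any fixed bandwidth, the infimum of (2.1) over densities of all variances is $\inf_{h>0}\mathcal E_K(h)$.

For $\ell>0$, let $I_K(\ell)$ be the infimum of $\iint K(x-y)q(x)q(y)\,\mathrm dx\,\mathrm dy$ over densities $q$ on $[0,\ell]$. The *energy* of $K$ is

$$e(K)=\sup_{\ell>0}\ \ell\,I_K(\ell).$$

**Lemma 1.**

*(i) $0<e(K)\le1$, and $\ell I_K(\ell)\to e(K)$ as $\ell\to\infty$.*

*(ii) $e(K)=1$ if and only if $K$ is positive definite.*

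*(iii) If $K$ is supported on $[-1,1]$ and $K\ge K(0)\Lambda$, then $e(K)=K(0)$.*

Part (iii) covers every kernel that is concave on its support $[-1,1]$.

# 3 Theoretical Results on the Minimal Efficiency

## 3.1 Small bandwidths

**Theorem 1.** *For every kernel satisfying Assumption 1,*

$$\lim_{h\to0}\mathcal E_K(h)=\frac{108}{125}\,e(K)^2 .$$

*In particular, the limit is $108/125$ if and only if $K$ is positive definite.*

The limit in $h$ and the infimum in $f$ therefore commute only for positive definite kernels. The nearly least favorable densities have two scales. On the scale of $\sigma$ they follow the parabola of Hodges and Lehmann. On the scale of $h$ they arrange their mass so that few pairs of errors fall where $L_h$ is curved.

## 3.2 The Epanechnikov kernel at every bandwidth

For the Epanechnikov kernel and flatter ones, the limit in Theorem 1 is a lower bound at all bandwidths.

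**Theorem 2.** *Suppose that $K$ is supported on $[-1,1]$ and that $K(u)/(1-u^2)$ is nondecreasing on $[0,1)$. Then for every $h>0$,*

$$\inf_f\ \mathrm{ARE}(K,h,f)=\frac{108}{125}\,K(0)^2,$$

*where $f$ ranges over all densities with finite variance. The value is $243/500$ for the Epanechnikov kernel. It is $27/125$ for the uniform kernel, for which $L_h$ is a Huber loss.*

The unfavorable densities depend on $h$, so one may doubt that (2.1) describes the estimator when $h$ shrinks with $n$. The next theorem shows that it does.

**Theorem 3.** *Let $K=w$, $h_n\to0$ and $\sqrt n\,h_n\to\infty$. Let the dimension be fixed and the covariates be nonrandom, uniformly bounded and centered, with $\mathbf X^{\mathrm T}\mathbf X/n\to\Sigma$ positive definite. Then there are error densities $f_n$ of variance one under which the minimizer $\hat\beta$ of (1.2) satisfies*

$$\sqrt n(\hat\beta-\beta^*)\to_d \mathrm N\Big(0,\frac{500}{243}\,\Sigma^{-1}\Big).$$

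Least squares has covariance $(\mathbf X^{\mathrm T}\mathbf X)^{-1}$ under every $f_n$, which is asymptotically less than half as large.

**Remark 1.** *Theorem 2 also applies in high dimensions. Its infimum is approached by bounded densities, which satisfy the error condition of Zhou, Wang and Zou (2024). Under their conditions for the strong oracle property, folded concave penalized CRR equals the oracle CRR estimator with probability tending to one. With $h$, $f$ and the sparsity fixed, its efficiency relative to oracle least squares is therefore (2.1). None of their theorems is contradicted.*

## 3.3 Positive definite kernels

We now ask whether a positive definite kernel can keep the full bound at a positive bandwidth. For $\alpha<2$, define

$$\Gamma(\alpha)=-\frac{26}{35(2-\alpha)}+\frac{15}{3-\alpha}-\frac{36}{4-\alpha}-\frac5{5-\alpha}+\frac{72}{6-\alpha}-\frac{252}{5(7-\alpha)}+\frac{36}{7(9-\alpha)} .$$

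**Theorem 4.** *Let $K$ be positive definite.*

*(i) If $\kappa_2<\infty$, then $\mathcal E_K(h)\ge c_*/(1+\kappa_2h^2)$ for all $h$. As $h\to0$,*

$$\mathcal E_K(h)\le c_*\Big\{1-\frac{13}{350}\kappa_2h^2+o(h^2)\Big\},$$

*with equality if $\hat K$ has no zeros.*

*(ii) If $G$ is regularly varying at infinity with index $-\alpha$, where $0<\alpha<2$, then as $h\to0$,*

$$\mathcal E_K(h)=c_*\Big[1+\{2\Gamma(\alpha)+o(1)\}\,G\big(2\sqrt5/h\big)\Big].$$

*(iii) $\Gamma$ has exactly one zero $\alpha_*$ in $(0,2)$, and $1.65<\alpha_*<1.66$. It is positive on $(0,\alpha_*)$ and negative on $(\alpha_*,2)$.*

By Theorems 1 and 4, every kernel with finite variance has $\mathcal E_K(h)<c_*$ for all small $h$. A positive definite kernel with tail index below $\alpha_*$ has $\mathcal E_K(h)>c_*$ for all small $h$.

Our last result protects against a bandwidth that is not small.

**Theorem 5.** *If $K$ is convex on $(0,\infty)$, then $\mathrm{ARE}(K,h,f)\ge2/3$ for all $h$ and $f$.*

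**Remark 2.** *We do not claim that $2/3$ is sharp, and Theorem 4(ii) gives no explicit range of $h$. All our results concern bandwidths chosen without reference to the shape of $f$.*

# 4 A Loss for Computation

Consider the kernel and loss

$$K(u)=\tfrac34(1+|u|)^{-5/2},\qquad L_h(u)=|u|+\frac{2h}{\sqrt{1+|u|/h}} .\tag{4.1}$$

This kernel has a finite first moment and meets the kernel conditions of Zhou, Wang and Zou (2024). Its maximum is $3/4$, as for the Epanechnikov kernel. Their coordinate descent algorithm therefore applies with the same majorization constant, and only the formula for $L_h'$ changes.

The kernel is convex on $(0,\infty)$, hence positive definite by Pólya's criterion. Its tail index is $3/2$, and $\Gamma(3/2)=16/77$. Theorem 4 gives

$$\mathcal E_K(h)=\frac{108}{125}\Big\{1+\frac{32}{77}\Big(\frac h{2\sqrt5}\Big)^{3/2}+o(h^{3/2})\Big\}.$$

The gain over rank regression is slight, but the gain over the Epanechnikov loss is large. The guarantee rises from 48.6% to more than 86.4% at small bandwidths, and to at least $2/3$ at all bandwidths.

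# 5 Examples

Table 1 applies Lemma 1 and Theorems 1 and 4 to common kernels.

Table 1: Minimal efficiency at small bandwidths.

| Kernel | $e(K)$ | $\lim_{h\to0}\mathcal E_K(h)$ | $\mathcal E_K(h)>c_*$ for small $h$ |
|---|---|---|---|
| Uniform | $1/2$ | 0.216 | no |
| Epanechnikov | $3/4$ | 0.486 | no |
| Cosine | $\pi/4$ | 0.533 | no |
| Triangular, Gaussian, logistic, Laplace | 1 | 0.864 | no |
| Cauchy, kernel (4.1) | 1 | 0.864 | yes |

For the Epanechnikov kernel, a few modes already cause most of the loss. Let $f$ consist of $m$ narrow bumps spaced $h$ apart, with masses $\pi_j\propto j(m+1-j)$. As the bumps narrow, (2.1) tends to

$$\frac{27}{4}\,\frac{\sigma^2}{h^2}\,\frac{(\sum_j\pi_j^2)^2}{1-\sum_j\pi_j^3}.$$

For $m=2,3,4,5$ the values are $0.563$, $0.531$, $0.515$ and $0.506$.

# Appendix: Proofs

## A.1 Preliminaries

The density $w_a$ has variance $a^2/5$. Direct integration gives its autocorrelation

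$$R_a(t):=\int w_a(x)w_a(x+t)\,\mathrm dx=\frac3{5a}(1-5s^2+5s^3-s^5),\qquad s=\frac{|t|}{2a}\le1 .\tag{A.1}$$

We recall the argument behind (1.1). Let $g$ be a density with mean zero and variance $a^2/5$. Since $w_a(x)\ge3(a^2-x^2)/(4a^3)$, we have

$$\langle g,w_a\rangle\ge\|w_a\|^2=\frac3{5a},\qquad \|g\|^2\ge\|w_a\|^2+\|g-w_a\|^2,\qquad 12\operatorname{Var}(g)\|g\|^4\ge c_* .\tag{A.2}$$

If $K$ is positive definite, then $\hat K$ is integrable because $K$ is bounded, and $\hat K\ge\hat K^2$. Parseval's formula gives

$$\langle g,K_h*g\rangle\ge\|K_h*g\|^2\qquad\text{for all }g\in L^1 .\tag{A.3}$$

Let $\varrho$ be the range of $\varepsilon_1,\varepsilon_2,\varepsilon_3$. Let $A$ and $B$ be the values of $\phi$ at the two gaps between their order statistics, and let $C=\phi(\varrho)$.

**Lemma 2.**

*(a) $1-N=\mathbb E\{1-C^2+(C-A)(C-B)\}$, and $(\mathbb EC)^2\le N\le\mathbb EC^2\le1$.*

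*(b) If $\phi\le\tilde\phi$ on $[0,\infty)$, the corresponding quantities satisfy $N\le\tilde N$.*

*(c) $N\le\phi(\sqrt3\sigma)^2$.*

*Proof.* (a) Symmetrizing $N=3\mathbb E\{\phi(\varepsilon_1-\varepsilon_2)\phi(\varepsilon_1-\varepsilon_3)\}$ gives $N=\mathbb E(AC+BC-AB)$. This is the stated identity, and $A,B\le C$ gives the upper bound.

Put $\psi_0(x)=\mathbb E\operatorname{sgn}(x-\varepsilon_1)$, so that $\mathbb E\psi_0^2=1/3$. Exchanging $\varepsilon_1$ and $\varepsilon_2$ shows that

$$3\mathbb E(\psi\psi_0)=3\mathbb E\{\phi(|\Delta|)\,I(\varepsilon_3\text{ lies between }\varepsilon_1\text{ and }\varepsilon_2)\}=\mathbb EC .$$

The Cauchy–Schwarz inequality gives the lower bound.

(b) The function $\psi$ is nondecreasing and has mean zero. Put $Z=|\psi(\varepsilon_1)-\psi(\varepsilon_2)|/2$ and $\nu^2=\mathbb E\psi^2$. Then

$$\nu^2=\mathbb E\{Z\phi(|\Delta|)\}\le\mathbb E\{Z\tilde\phi(|\Delta|)\}=\mathbb E(\psi\tilde\psi)\le\nu\tilde\nu .$$

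(c) We have $m:=\mathbb EZ=\mathbb E(\psi\psi_0)\le\nu/\sqrt3$ and $\mathbb E(Z|\Delta|)=\operatorname{Cov}(\psi(\varepsilon_1),\varepsilon_1)\le\nu\sigma$. The function $\phi$ is concave on $[0,\infty)$ and vanishes at zero, so $m\phi(\nu\sigma/m)$ is nondecreasing in $m$. Jensen's inequality gives $\nu^2\le m\phi(\nu\sigma/m)\le\nu\phi(\sqrt3\sigma)/\sqrt3$. ∎

## A.2 Proof of Lemma 1

(i) We have $\ell I_K(\ell)\ge\ell K(\ell)>0$ for small $\ell$. The uniform density gives $\ell I_K(\ell)\le1$. Cover $[0,\ell']$ by $k=\lceil\ell'/\ell\rceil$ intervals of length $\ell$, with masses $\pi_j$. Dropping pairs in different intervals bounds the double integral below by $I_K(\ell)\sum\pi_j^2\ge I_K(\ell)/k$. Hence $\liminf_{\ell'\to\infty}\ell'I_K(\ell')\ge\ell I_K(\ell)$ for every $\ell$.

(ii) Suppose $\hat K\ge0$, and let $q$ be a density on $[0,\ell]$. Then $K*q$ has mass at least $1-G(t)$ on $[-t,\ell+t]$. By (A.3) and Cauchy–Schwarz, $I_K(\ell)\ge\{1-G(t)\}^2/(\ell+2t)$. Letting $\ell\to\infty$ and then $t\to\infty$ gives $e(K)=1$.

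Suppose instead that $\hat K(\xi)<0$. Take $q(x)=(1+\cos\xi x)/\ell$ on $[0,\ell]$, where $\ell$ is a multiple of the period. Extending the inner integral to $\mathbb R$ gives

$$\ell I_K(\ell)\le\frac1\ell\int_0^\ell(1+\cos\xi x)\{1+\hat K(\xi)\cos\xi x\}\,\mathrm dx=1+\tfrac12\hat K(\xi).$$

By (i), $e(K)<1$.

(iii) Since $\hat\Lambda\ge0$, we have $e(K)\ge K(0)e(\Lambda)=K(0)$. Conversely, let $q$ be uniform on $k$ intervals of length $\eta$ separated by gaps of length one. Then $I_K(k(1+\eta))\le K(0)/k$, so $e(K)\le(1+\eta)K(0)$ for every $\eta>0$. ∎

## A.3 Proof of Theorem 1

*Lower bound.* Let $f$ have variance one. Partition the line into cells of length $\ell h$, with masses $\pi_j$. Dropping pairs in different cells gives $D\ge h^{-1}I_K(\ell)\sum\pi_j^2$. Under a uniform random shift of the partition, the mean of $\sum\pi_j^2$ is $\mathbb E\Lambda(\Delta/(\ell h))=\ell h\|f*U_{\ell h}\|^2$. By $N\le1$ and (A.2),

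$$\mathrm{ARE}\ge12D^2\ge\frac{c_*\{\ell I_K(\ell)\}^2}{1+\ell^2h^2/12}.\tag{A.4}$$

Let $h\to0$ and take the supremum over $\ell$.

*Upper bound.* Fix $\eta,\ell>0$ and put $\ell'=(1+\eta)\ell$. For a density $q$ on $[0,\ell]$, let

$$J_m=\iint K(x-y+m\ell')q(x)q(y)\,\mathrm dx\,\mathrm dy .$$

Choose $q$ with $\ell J_0\le e(K)+\eta$. Since $K$ is bounded, $q$ may be taken bounded. For $m\ne0$, monotonicity gives $J_m\le K(\eta\ell+(|m|-1)\ell')$. Therefore

$$\ell'\sum_mJ_m\le(1+\eta)\{e(K)+\eta\}+2\ell'K(\eta\ell)+G(\eta\ell).\tag{A.5}$$

The last two terms vanish as $\ell\to\infty$, because $K$ is monotone and integrable.

Let $\pi_j$ be the mass of $w_a$ on $[j\ell'h,(j+1)\ell'h)$, and set $f(x)=\sum_j\pi_jq_h(x-j\ell'h)$. Variables with densities $f$ and $w_a$ can be coupled within distance $\ell'h$. The variance of $f$ is continuous in $a$, so for small $h$ it equals one at some $a=\sqrt5+O(h)$.

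With this choice, $f$ converges weakly to $w_{\sqrt5}$ as $h\to0$. Lemma 2(a) then gives $N\to1$. Moreover,

$$D=h^{-1}\sum_{j,k}\pi_j\pi_kJ_{j-k}\le h^{-1}\sum_j\pi_j^2\sum_mJ_m\le\|w_a\|^2\,\ell'\sum_mJ_m .$$

Thus $\limsup_{h\to0}\mathcal E_K(h)\le c_*(\ell'\sum J_m)^2$. Let $\ell\to\infty$ and then $\eta\to0$ in (A.5). ∎

## A.4 Proof of Theorem 2

The hypothesis gives $K(u)\ge K(0)(1-u^2)_+\ge K(0)\Lambda(u)$. By Theorem 1, Lemma 1(iii) and rescaling, the infimum is at most $c_*K(0)^2$.

For the lower bound, take $h=1$ and center $f$. Put

$$b(u)=|u|(1-|u|)_+,\qquad T=\mathbb E\Lambda(\Delta),\qquad d=\mathbb Eb(\Delta),\qquad y=12\sigma^2,$$

and let $S=\mathbb E(1-\Delta^2)_+=T+d$. Then $D\ge K(0)S$. Since $K/w$ is nondecreasing, $\phi(u)\le(3u-u^3)/2$ on $[0,1]$, and the right side is the Epanechnikov score. By Lemma 2(b), it suffices to prove

$$yS^2\ge c_*N\qquad\text{when }K=w.\tag{A.6}$$

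*Step 1: small variance.* Suppose $y\le11/4$. We have $S\ge1-2\sigma^2$, and Lemma 2(c) gives $N\le\frac{27}4\sigma^2(1-\sigma^2)^2$. Hence

$$\frac{yS^2}N\ge\frac{16}9\Big(\frac{1-2\sigma^2}{1-\sigma^2}\Big)^2\ge\frac{16}9\Big(\frac{26}{37}\Big)^2>c_* .$$

From now on, assume $y\ge11/4$.

*Step 2: a bound on $N$.* We show that

$$N\le1-T^2+\tfrac32d.\tag{A.7}$$

Partition the line into unit cells with a uniform random shift $\theta$. Define $\phi_\theta(x,x')=\operatorname{sgn}(x-x')$ for points in different cells. For points in the same cell, define $\phi_\theta(x,x')=\chi(x-x')$, where $\chi(u)=u(1+|u|)/2$. For $0\le u\le1$ we have $u+(1-u)\chi(u)=(3u-u^3)/2$. Hence $\mathbb E_\theta\phi_\theta(x,x')=\phi(x-x')$.

Let $\pi_j$ be the cell masses. For $x$ in cell $j$,

$$\psi_\theta(x):=\mathbb E\phi_\theta(x,\varepsilon_2)=\sum_{k<j}\pi_k-\sum_{k>j}\pi_k+\pi_j\chi_j(x),$$

where $\chi_j(x)=\mathbb E_j\chi(x-\varepsilon_2)$ and $\mathbb E_j$ conditions the errors to lie in cell $j$. As $\chi$ is odd, $\mathbb E_j\chi_j=0$. The variance formula for midranks gives

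$$3\mathbb E\psi_\theta^2=1-\sum_j\pi_j^3+3\sum_j\pi_j^3\,\mathbb E_j\chi_j^2 .$$

The Hoeffding projection of $\chi(\Delta)$ under $\mathbb E_j$ is $\chi_j(\varepsilon_1)-\chi_j(\varepsilon_2)$. Thus $2\mathbb E_j\chi_j^2\le\mathbb E_j\chi(\Delta)^2\le\mathbb E_j|\Delta|$. Also $\sum\pi_j^3\ge(\sum\pi_j^2)^2$, so

$$3\mathbb E\psi_\theta^2\le1-\Big(\sum_j\pi_j^2\Big)^2+\frac32\sum_j\pi_j^2\,\mathbb E_j|\Delta| .$$

The two sums have $\theta$-averages $T$ and $d$. Since $\psi=\mathbb E_\theta\psi_\theta$, Jensen's inequality yields (A.7).

*Step 3: a strengthened form of (1.1).* Put $W=T+d/8$. We show that

$$(y+c_*)W^2\ge c_* .\tag{A.8}$$

Inequality (A.2) alone gives only $(y+1)T^2\ge c_*$, which is not enough.

Let $g=f*U$. Then $\|g\|^2=T$, and $g$ has variance $a^2/5$ with $a^2=5(y+1)/12$. In particular $a\ge5/4$. Define a self-adjoint operator on $L^2$ by

$$(\mathcal Mk)(x)=-(b''*k)(x)=2\int_{-1}^1k(x+t)\,\mathrm dt-2k(x)-k(x+1)-k(x-1).$$

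We need three properties of $\mathcal M$.

First, $\mathcal M\Lambda=-b*\Lambda''=2b-b(\cdot+1)-b(\cdot-1)$. This function equals $b$ on $[-1,1]$ and is nonpositive elsewhere. Hence $\langle g,\mathcal Mg\rangle=\mathbb E(\mathcal M\Lambda)(\Delta)\le d$.

Second, the Fourier multiplier of $\mathcal M$ is $4\xi^{-1}\sin\xi-2-2\cos\xi$. It is at least $-4$ for $|\xi|\le\pi$, and at least $-2-(4+16/\pi^2)^{1/2}>-22/5$ otherwise. So $\langle k,\mathcal Mk\rangle\ge-\frac{22}5\|k\|^2$.

Third, we evaluate $\mathcal M$ at $w_a$. By (A.1),

$$\langle w_a,\mathcal Mw_a\rangle=4\int_0^1R_a-2R_a(0)-2R_a(1)=\frac1{2a^3}-\frac3{8a^4}+\frac1{40a^6}.$$

Also

$$\mathcal Mw_a=-b*w_a''=\frac3{2a^3}\{b*1_{[-a,a]}-a\,b(\cdot-a)-a\,b(\cdot+a)\}.$$

Here $\int b=1/3$ and $\|b\|^2=1/15$, and Young's inequality gives $\|b*1_{[-a,a]}\|^2\le2a/9$. Since $a\ge1$, the two translates of $b$ have disjoint supports. Each has inner product $\int_0^{2a}b*b=1/18$ with $b*1_{[-a,a]}$. Therefore

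$$\|\mathcal Mw_a\|^2\le\frac9{4a^6}\Big(\frac{2a}9+\frac{2a^2}{15}-\frac{4a}{18}\Big)=\frac3{10a^4}.$$

Now write $g=w_a+r$. By (A.2) and these three properties,

$$\begin{aligned}
W&\ge\|g\|^2+\tfrac18\langle g,\mathcal Mg\rangle\\
&\ge\|w_a\|^2+\tfrac18\langle w_a,\mathcal Mw_a\rangle+\tfrac9{20}\|r\|^2-\tfrac14\|\mathcal Mw_a\|\,\|r\|\\
&\ge\|w_a\|^2+\tfrac18\langle w_a,\mathcal Mw_a\rangle-\tfrac5{144}\|\mathcal Mw_a\|^2\\
&\ge\frac3{5a}+\frac1{a^3}\Big(\frac1{16}-\frac{11}{192a}+\frac1{320a^3}\Big).
\end{aligned}$$

The last bracket is increasing for $a\ge5/4$, and at $a=5/4$ it equals $137/7500>9/500$. With $z=a^{-2}\le16/25$, we obtain $W\ge\frac3{5a}(1+\frac{3z}{100})$. Since $y+c_*=\frac{12a^2}5(1-\frac{17z}{300})$,

$$(y+c_*)W^2\ge c_*\Big(1-\frac{17z}{300}\Big)\Big(1+\frac{18z}{300}\Big)=c_*\Big\{1+\frac z{300}\Big(1-\frac{51z}{50}\Big)\Big\}\ge c_* .$$

*Step 4: conclusion.* Substituting $S=W+7d/8$ and $T=W-d/8$ gives

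$$yS^2+c_*T^2\ge(y+c_*)W^2+\tfrac14(7y-c_*)Wd .$$

By (A.8), $\frac14(7y-c_*)W\ge\frac14(7y-c_*)\{c_*/(y+1)\}^{1/2}$. This bound increases with $y$. At $y=11/4$ it exceeds $2$, and $2>\frac32c_*$. Hence $yS^2\ge c_*(1-T^2+\frac32d)$, and (A.7) gives (A.6). ∎

## A.5 Proof of Theorem 3

By Theorem 1, choose $f_n$ of variance one with $\mathrm{ARE}(w,h_n,f_n)\to243/500$. Then (A.4) and $N\le1$ force $12D^2\to243/500$ and $N\to1$. Write $h=h_n$.

For cells of length $h/2$ with masses $\pi_j$,

$$\mathrm P(|\Delta|\le2h)\le9\sum\pi_j^2\le9\,\mathrm P(|\Delta|\le h/2)\le16hD .$$

The kernel $w$ is $\frac32$-Lipschitz, so

$$|\mathbb EK_h(\Delta-u)-D|\le24D|u|/h\qquad\text{for }|u|\le h.\tag{A.9}$$

Fix a vector $\mathbf t$. Put $u_{ij}=(\mathbf x_i-\mathbf x_j)^{\mathrm T}\mathbf t/\sqrt n$, $\Delta_{ij}=\varepsilon_i-\varepsilon_j$ and

$$r_{ij}=L_h(\Delta_{ij}-u_{ij})-L_h(\Delta_{ij})+u_{ij}\phi(\Delta_{ij}).$$

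By (A.9) and $\sqrt nh\to\infty$, we have $\mathbb Er_{ij}=Du_{ij}^2\{1+o(1)\}$ uniformly in $i,j$. Since $0\le r_{ij}\le2|u_{ij}|$, we also have $\mathbb Er_{ij}^2=O(n^{-3/2})$. Only $O(n^3)$ pairs of these terms are dependent, so

$$\frac1{n-1}\sum_{i\ne j}r_{ij}=2D\,\mathbf t^{\mathrm T}\Sigma\mathbf t+o_p(1).$$

The variables $\phi(\Delta_{ij})-\psi(\varepsilon_i)+\psi(\varepsilon_j)$, $i<j$, are centered, bounded and uncorrelated. With $\mathbf Z_n=n^{-1/2}\sum_i\mathbf x_i\psi(\varepsilon_i)$, this gives

$$\frac1{n-1}\sum_{i\ne j}u_{ij}\phi(\Delta_{ij})=2\mathbf t^{\mathrm T}\mathbf Z_n+o_p(1).$$

Thus $n$ times the increment of (1.2) from $\beta^*$ to $\beta^*+\mathbf t/\sqrt n$ equals $2D\,\mathbf t^{\mathrm T}\Sigma\mathbf t-2\mathbf t^{\mathrm T}\mathbf Z_n+o_p(1)$.

For convex random functions, a pointwise expansion with a positive definite quadratic term and a tight linear term determines the minimizer up to $o_p(1)$ (Hjort and Pollard, 1993). Hence $\sqrt n(\hat\beta-\beta^*)=(2D)^{-1}\Sigma^{-1}\mathbf Z_n+o_p(1)$. Lindeberg's theorem gives a normal limit with covariance $\lim N(12D^2)^{-1}\Sigma^{-1}=\frac{500}{243}\Sigma^{-1}$. ∎

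The same argument with $h$ and $f$ fixed verifies (2.1) for this kernel and design.

## A.6 Proof of Theorem 4

The first bound in (i) follows from $N\le1$, (A.3), and (A.2) applied to $f*K_h$.

For the expansions, put $a=\sqrt5$ and $f_*=w_a$, and mark quantities computed under $f_*$ by a star. Let $\gamma_h=G(2a/h)$ and $\tau_h=\mathbb E\min(h^2V^2,1)$. In case (i), $\tau_h\sim\kappa_2h^2$. In case (ii), Karamata's theorem (Bingham, Goldie and Teugels, 1987) gives

$$\int_0^1G(sx)s^j\,\mathrm ds\sim\frac{G(x)}{j+1-\alpha}\qquad(x\to\infty,\ j\ge1),\tag{A.10}$$

so $\tau_h\asymp\gamma_h$.

*Step 1: upper bounds.* By (A.1) and $D_*=\mathbb ER_a(hV)$,

$$1-\frac{D_*}{\|f_*\|^2}=\int_0^1G(2as/h)\,q_1(s)\,\mathrm ds,\qquad q_1(s)=10s-15s^2+5s^4 .$$

Under $f_*$, integrating over the midrange shows that $\varrho/(2a)$ has density

$$\begin{aligned}
q_2(s)&=\frac{27s}4\int_0^{1-s}(3-s^2-3m^2)\{(1-s)^2-m^2\}\{(1+s)^2-m^2\}\,\mathrm dm\\
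&=\frac{36}{35}(9s-35s^3+70s^5-49s^6+5s^8).
\end{aligned}$$

Hence $1-\mathbb E_*C=\int_0^1G(2as/h)\,q_2(s)\,\mathrm ds$. By Lemma 2(a),

$$\mathcal E_K(h)\le c_*\Big(\frac{D_*/\|f_*\|^2}{\mathbb E_*C}\Big)^2 .$$

In case (i), dominated convergence shows that the integrals against $q_1$ and $q_2$ are asymptotic to $\frac14\kappa_2h^2$ and $\frac{81}{350}\kappa_2h^2$. The upper bound follows from $2(\frac{81}{350}-\frac14)=-\frac{13}{350}$.

In case (ii), by (A.10) they are asymptotic to $M_1\gamma_h$ and $M_2\gamma_h$, where $M_k=\int_0^1s^{-\alpha}q_k(s)\,\mathrm ds$. The upper bound follows from $M_2-M_1=\Gamma(\alpha)$.

*Step 2: a lower bound on $D$.* For each $h$, choose $f=f^{(h)}$ with mean zero, variance one and $\mathrm{ARE}\le\mathcal E_K(h)+o(\tau_h)$. Put $v=K_h*f_*-f_*$, which tends to zero uniformly. Expanding $D=\langle f,K_h*f\rangle$ around $f_*$ and using (A.2) and (A.3) gives

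$$D\ge D_*+2\langle f-f_*,v\rangle+\|K_h*(f-f_*)\|^2 .\tag{A.11}$$

Since $12D^2\le\mathrm{ARE}\le c_*+o(1)$, the last term tends to zero. So $f*K_h\to f_*$ in $L^2$. The convergence also holds in $L^1$, because both are densities. In particular, $f\to f_*$ weakly.

Let $\delta_t(x)=f_*(x+t)+f_*(x-t)-2f_*(x)$, so that $2v=\mathbb E\delta_{h|V|}$. The functions $\delta_t$ are uniformly bounded and uniformly Lipschitz. Hence $\epsilon_h:=\sup_t|\langle f-f_*,\delta_t\rangle|\to0$.

The function $f_*(x)+3x^2/(4a^3)$ is convex, so $\delta_t\ge-3t^2/(2a^3)$ everywhere. By (A.1), for some constant $c$ and all $t\ge0$,

$$\langle f_*,\delta_t\rangle=2\{R_a(t)-R_a(0)\}\le-\frac{3t^2}{2a^3}+ct^3 .$$

Therefore $\langle f-f_*,\delta_t\rangle\ge-\min(ct^3,\epsilon_h)\ge-o(1)\min(t^2,1)$, uniformly in $t$. Now (A.11) gives

$$D\ge D_*-o(\tau_h).\tag{A.12}$$

*Step 3: an upper bound on $N$ in case (ii).* By Lemma 2(a),

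$$1-N\ge\mathbb E\big[G(\varrho/h)\{2-G(\varrho/h)\}\big].$$

The variable $\varrho/(2a)$ converges in law to the density $q_2$. Also $G(2as/h)/\gamma_h\to s^{-\alpha}$ locally uniformly on $(0,\infty)$. Skorokhod's representation and Fatou's lemma give $1-N\ge\{2M_2-o(1)\}\gamma_h$. Together with (A.12), this matches Step 1 and proves (ii).

*Step 4: an upper bound on $N$ in case (i).* Suppose $\hat K$ has no zeros. By Wiener's theorem, the set $\{K*k:k\in L^1\}$ is dense in $L^1$ (Rudin, 1991, Chapter 9). By Step 2, $f*K_h*k_h\to(\int k)f_*$ in $L^1$ for each $k\in L^1$. Hence $g:=f*U_{\eta h}\to f_*$ in $L^1$ for every fixed $\eta>0$.

By Lemma 2(a), $1-N=\mathbb E\,\Omega(\varepsilon_1/h,\varepsilon_2/h,\varepsilon_3/h)$, where $\Omega$ is continuous, nonnegative and translation invariant. At three points with consecutive gaps $s$ and $t$,

$$\Omega=2G(s+t)+G(s)G(t)-G(s+t)\{G(s)+G(t)\}.$$

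The integral of this expression over $s,t>0$ is $\kappa_2+(\mathbb E|V|)^2-(\mathbb E|V|)^2=\kappa_2$. There are six orderings of three points, so $\iint_{\mathbb R^2}\Omega(0,s,t)\,\mathrm ds\,\mathrm dt=6\kappa_2$.

Let $\Omega^\eta$ be the infimum of $\Omega$ over displacements of each argument by at most $\eta$. Adding independent noise with density $U_{\eta h}$ to each error gives

$$\frac{1-N}{h^2}\ge\iint\Omega^\eta(0,s,t)\int g(x)g(x+hs)g(x+ht)\,\mathrm dx\,\mathrm ds\,\mathrm dt .$$

Apply Fatou's lemma as $h\to0$, and then monotone convergence as $\eta\to0$. Since $\int f_*^3=27/350$,

$$\liminf_{h\to0}\frac{1-N}{h^2}\ge6\kappa_2\int f_*^3=\frac{162}{350}\kappa_2 .$$

Together with (A.12), this matches Step 1 and proves (i).

*Step 5: the sign of $\Gamma$.* We have $\Gamma(\alpha)=\int_0^1s^{-\alpha}(q_2-q_1)\,\mathrm ds$ and

$$35(q_2-q_1)=s(1-s)^2(-26+473s-288s^2-1224s^3+360s^4+180s^5).$$

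By Descartes' rule, the quintic has at most three positive roots. It is negative at $s=1$, so one root exceeds one. Thus $q_2-q_1$ changes sign at most twice on $(0,1)$.

A Mellin transform has no more real zeros than the transformed function has sign changes (Karlin, 1968). So $\Gamma$ has at most two zeros in $(-\infty,2)$. One is $\alpha=0$, because $q_1$ and $q_2$ are densities. Direct evaluation gives $\Gamma(1.65)>0.007$ and $\Gamma(1.66)<-0.02$, which locates the other and proves (iii). ∎

## A.7 Proof of Theorem 5

A kernel that is convex on $(0,\infty)$ is a mixture of the triangular kernels $\Lambda_t$ (Feller, 1971, Chapter XV). Both $D$ and $\psi$ are linear in the kernel. By Minkowski's inequality, the bound $\sqrt{12}\,\sigma D\ge\sqrt{2N/3}$ is therefore preserved under mixing. So we may take $K=\Lambda$ and $h=1$.

Put $x=\sqrt3\sigma$. Since $D=\|f*U\|^2$, (A.2) gives $12\sigma^2D^2\ge4c_*x^2/(4x^2+1)$. If $x\ge1$, then $\mathrm{ARE}\ge4c_*/5>2/3$. If $x<1$, Lemma 2(c) gives $N\le x^2(2-x)^2$, so

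$$\mathrm{ARE}\ge\frac{4c_*}{(4x^2+1)(2-x)^2}.$$

On $[0,1]$ the denominator is largest at $x=(2+\sqrt2)/4$, where it is below $5.15$. Since $5.15<6c_*$, the ratio exceeds $2/3$. ∎
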